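\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\MP}{\textsc{Max-ProbEF}}
\newcommand{\MM}{\textsc{MaxMin-ProbEF}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\enc}{enc}

\begin{document}

\title{Envy-free House Allocation under Random Tie-breaking:\\
A SETH-tight Bound in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ agents rank $m$ houses with ties, and that the ties are broken at random after the houses are allocated. We ask how long it takes to find the allocation that is most likely to be envy-free. The envy-matrix method of Aziz et al.\ (AAAI 2024) finds it in time $2^{n^2}\poly(m)$. We give an algorithm with running time $n^{(2+o(1))n}\poly(m)$, and we prove that the constant $2$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH). We also settle the corresponding question for very coarse approximation: for every constant $c>1$, a $c^n$-approximation can be found in time $(\ln n)^{(1+o(1))n}\poly(m)$, and under SETH this exponent is optimal. Finally, we show that maximizing the smallest individual probability of not being envious admits no $2^{o(n^2)}\poly(m)$-time algorithm under the Exponential Time Hypothesis. For that objective, the quadratic exponent of the envy-matrix method is therefore unavoidable.
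\end{abstract}

\section{Introduction}

In house allocation, each of $n$ agents must receive one of $m\ge n$ houses. The outcome is envy-free (EF) if nobody would rather have the house of somebody else. A planner often has to commit to an outcome while knowing the preferences only in part. Aziz, Iliffe, Li, Ritossa, Sun and Suzuki~\cite{AIL24} formalized this task as \MP, the problem of maximizing the probability of envy-freeness. Their main results concern the \emph{compact indifference model}, in which agents report weak orders and ties are resolved uniformly at random. This is the only model that we consider.

They showed that \MP\ is NP-hard to approximate within any polynomial factor. They also gave an algorithm that runs in time $n^{2/\theta}\poly(m)$ and finds an optimal allocation whenever the optimal probability is at least $\theta$. The algorithm guesses the \emph{envy-matrix}, which records for each pair $i,j$ whether agent $i$ is indifferent between her house and that of $j$. Given this matrix, a suitable allocation can be found in polynomial time.

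The optimal probability can be as small as $n^{-n}$ without being zero, but the method is useful even then. Trying all envy-matrices solves every instance in time $2^{n^2}\poly(m)$. Thus the superpolynomial part of the running time depends only on the number of agents, however many houses are on offer. We determine how far this dependence can be improved. Under the Strong Exponential Time Hypothesis (SETH), the answer is $(n!)^{2+o(1)}$.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
Problem & Achievable & Impossible & Assuming\\
\midrule
\MP, exact & $n^{(2+o(1))n}$ & $n^{(2-\epsilon)n}$ & SETH\\
\MP, ratio $\exp(n^\gamma)$ & $n^{(\frac32(1-\gamma)+o(1))n}$ & $n^{(1-\gamma-\epsilon)n}$ & SETH\\
\MP, ratio $\exp(\alpha n(\ln n)^\gamma)$ & $(\ln n)^{(1-\gamma+o(1))n}$ & $(\ln n)^{(1-\gamma-\epsilon)n}$ & SETH\\
\midrule
\MM, exact & $2^{n^2}$ $\dagger$ & $2^{o(n^2)}$ & ETH\\
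\bottomrule
\end{tabular}
\caption{Bounds on $f(n)$ for running times of the form $f(n)\poly(m)$. Here $\alpha,\epsilon>0$ and $0\le\gamma<1$ are arbitrary constants. The entry marked $\dagger$ follows from~\cite{AIL24}.}
\label{tab:summary}
\end{table}

\subsection*{Contributions}

Table~\ref{tab:summary} lists our results. All algorithms and reductions are deterministic. The lower bounds concern running times of the form $f(n)\poly(m)$, and their hard instances have far more houses than agents.

\paragraph{Exact Solutions}
Our main result is a pair of matching bounds. Under SETH, \MP\ cannot be solved in time $n^{(2-\epsilon)n}\poly(m)$, while it can be solved in time $n^{(2+o(1))n}\poly(m)$. The two bounds have a common explanation. Consider agents who each have about $n$ ties. Adding a tie changes the logarithm of the EF-probability by about $1/n$, and moving a tie between two such agents can change it by about $1/n^2$. The reduction uses both scales to store nearly $2\log_2 n$ bits per agent. The algorithm uses the strict concavity of the logarithm to show that no finer scale matters.

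\paragraph{Approximate Solutions}
An $n^n$-approximation can be found in polynomial time. We show that under SETH, a ratio of $\exp(\alpha n(\ln n)^\gamma)$ with $\gamma<1$ already requires a superexponential dependence on $n$, and we determine the optimal exponent. For ratios $\exp(n^\gamma)$, our upper and lower exponents differ by a factor of $3/2$.

\paragraph{Egalitarian Objective}
The envy-matrix method also maximizes the smallest probability with which an individual agent is not envious. We call this problem \MM. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(n^2)}\poly(m)$-time algorithm. Hence the speed-up for \MP\ does not extend to all objectives that the method handles.

\section{Related Work}

For known weak orders, Gan, Suksompong and Voudouris~\cite{GSV19} decide in polynomial time whether an EF allocation exists, by repeatedly deleting houses that no solution can use. Kamiyama, Manurangsi and Suksompong~\cite{KMW21} show that the largest number of non-envious agents is hard to approximate. Madathil, Misra and Sethia~\cite{MMS24} study the parameterized complexity of several measures of envy. Igarashi and Oh~\cite{IO26} consider the probability of envy-freeness when the items themselves are lotteries. The closest work to ours is~\cite{AIL24}. We are not aware of published bounds for \MP\ in terms of the number of agents beyond those that follow from it.

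Lokshtanov, Marx and Saurabh~\cite{LMS18} developed ETH-based lower bounds of the form $2^{\Omega(k\log k)}$ for problems with parameter $k$. Such bounds leave the constant in the exponent open, whereas we determine it for our problem.

Several ingredients of our proofs are borrowed. The deletion loop in our algorithm follows~\cite{GSV19,AIL24}, and the guard agents in our reductions come from~\cite{AIL24}. Encoding the assignments to a block of variables by objects of equal weight is familiar from SETH reductions such as those of Cygan et al.~\cite{CDL16}. We also use colour-coding~\cite{AYZ95,NSS95}, greedy codes~\cite{Gil52}, and the standard idea of replacing a concave objective by its tangent at an optimum.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. An instance consists of agents $N=[n]$, a set $H$ of $m\ge n$ houses, and a weak order $\succsim_i$ on $H$ for each agent $i$. The true preference of $i$ is a uniformly random linear extension of $\succsim_i$, drawn independently of the other agents.

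An \emph{allocation} is an injection $\omega:N\to H$. It is \emph{weakly EF} if $\omega(i)\succsim_i\omega(j)$ for all $i,j$. Any other allocation has EF-probability zero. For a weakly EF allocation, let
\[
T_i(\omega)=\{j\in N:\omega(j)\sim_i\omega(i)\},\qquad
x_i(\omega)=|T_i(\omega)|,\qquad
\cost(\omega)=\prod_{i\in N}x_i(\omega).
\]
We call $x_i(\omega)$ the \emph{tie count} of $i$. Note that $i\in T_i(\omega)$. Agent $i$ is not envious with probability $1/x_i(\omega)$, so the EF-probability of $\omega$ is $1/\cost(\omega)$. We study two problems.
\begin{itemize}
\item \MP: find an allocation of maximum EF-probability. This maximum is denoted by $\OPT$. A \emph{$\rho$-approximation} is an allocation with EF-probability at least $\OPT/\rho$.
\item \MM: find an allocation that maximizes $\min_i\Pr[i\text{ is not envious}]$.
\end{itemize}
If $\OPT=0$, then every allocation is optimal for both problems. Otherwise, the algorithm of~\cite{GSV19} finds a weakly EF allocation, which is an $n^n$-approximation. We assume $\OPT>0$ and $n\ge3$ when describing algorithms.

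Let $v$ denote the number of variables of a formula. ETH states that, for some $\delta>0$, $3$-SAT cannot be solved in time $O(2^{\delta v})$. SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)v})$~\cite{IP01}.

\section{Structural \& Algorithmic Tools}

This section sets up the construction behind our lower bounds and the subroutine behind our algorithms.

\subsection{Encoding a Formula}

Fix constants $g\ge k\ge3$, and let $\varphi$ be a $k$-CNF formula with $v$ variables. In all reductions, $v$ is assumed to be large, and $o(\cdot)$ refers to $v\to\infty$ with $g$ and $k$ fixed.

Split the variables into $g$ \emph{blocks} of size at most $\lceil v/g\rceil$. Let $J$ range over the $K=\binom gk$ sets of $k$ blocks. A \emph{local solution} for $J$ is an assignment $\sigma$ to the blocks in $J$ that satisfies all clauses whose variables lie in these blocks. For $t\in J$, we write $\sigma|_t$ for its restriction to block $t$. We may assume that every $J$ has a local solution, since otherwise $\varphi$ is unsatisfiable. Every clause lies within some $J$. Hence, if we choose a local solution for each $J$ and these agree on all shared blocks, we obtain a satisfying assignment.

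The next lemma is the running-time calculation common to our SETH bounds. Its proof is in the appendix.

\begin{lemma}\label{lem:transfer}
Let $f$ and $\rho$ be functions of $n$. Suppose that for all $g\ge k\ge3$ we can transform $\varphi$, in time $2^{O(kv/g)+o(v)}$, into an instance with
\[
\log f(n)\le(1+O(1/g)+o(1))\,v,
\]
where the constants in $O(\cdot)$ do not depend on $g$ or $k$. Suppose also that if $\varphi$ is satisfiable, then a satisfying assignment can be read off in polynomial time from any $\rho(n)$-approximation. Then, under SETH, no algorithm finds a $\rho(n)$-approximation in time $f(n)^{1-\epsilon}\poly(m)$ for any $\epsilon\in(0,1)$.
\end{lemma}

As in~\cite{AIL24}, two \emph{guards} let us specify only the top part of each preference list. We add houses $e_1,e_2$. One guard ranks $e_1\succ e_2$ on top, the other ranks $e_2\succ e_1$ on top, and they rank the remaining houses in the same strict order. Every other agent ranks her \emph{listed} houses strictly above $e_1$, and all other houses strictly below $e_1$. In a weakly EF allocation, the guards must have different favourites among the allocated houses, so they hold $e_1$ and $e_2$. Every other agent then holds a listed house. Unlisted houses cause her neither envy nor ties.

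A \emph{meter} consists of the following data:
\begin{itemize}
\item a length $p$, a set $[L]$ of \emph{levels}, and a set $\mathcal O$ of \emph{observers};
\item an integer \emph{base} $w_o\ge K+1$ for each $o\in\mathcal O$, and a set $V(a)\subseteq\mathcal O$ for each level $a$;
\item a \emph{code} $Y\subseteq[L]^p$ with $|Y|\ge2^{\lceil v/g\rceil}$.
\end{itemize}
The \emph{counts} of a word $y\in[L]^p$ are
\[
X_o(y)=w_o+|\{j\in[p]:o\in V(y_j)\}|\qquad(o\in\mathcal O),
\]
and we put $P(y)=\prod_o X_o(y)$. We require all codewords to have the same counts $X^0_o$, whose product we denote by $P^0$. A word $y$ \emph{dominates} $z$ if $y_j\ge z_j$ for all $j$. It is \emph{inflated} if it dominates two distinct codewords.

\begin{lemma}\label{lem:meter}
From $\varphi$ and a meter, one can construct an instance with
\[
n=g(p+|\mathcal O|)+\max_o w_o+1,\qquad m\le n+gpL+K2^{k\lceil v/g\rceil},
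\]
in time polynomial in this bound on $m$ and the sizes of $\varphi$ and the meter. The instance has an agent $(t,o)$ for each $t\in[g]$ and $o\in\mathcal O$, and it has the following properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then there is a weakly EF allocation in which each $(t,o)$ has tie count $X^0_o$ and all other agents have tie count $1$.
\item Every weakly EF allocation determines a local solution $\sigma_J$ for each $J$, and words $y^1,\dots,y^g$, such that each $y^t$ dominates a codeword and $(t,o)$ has tie count at least $X_o(y^t)$. If two of the $\sigma_J$ disagree on block $t$, then $y^t$ is inflated.
\end{enumerate}
\end{lemma}

\begin{proof}
For each block, fix an injection $\enc$ from its assignments to $Y$. Besides the guards, we create four kinds of agents.
\begin{itemize}
\item For each $J$ there is a \emph{checker}, and a \emph{check house} $(J,\sigma)$ for each local solution $\sigma$. The checker lists these houses as one indifference class.
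\item There are $\max_o w_o-K-1$ \emph{fillers}. Each lists a single house of her own.
\item For each $t\in[g]$ and $j\in[p]$ there is a \emph{register}, with houses $h_{t,j,a}$ for $a\in[L]$. Her list is
\[
h_{t,j,L}\succ Q_L\succ h_{t,j,L-1}\succ Q_{L-1}\succ\dots\succ h_{t,j,1}\succ Q_1,
\]
where $Q_a$ is the possibly empty class of check houses $(J,\sigma)$ with $t\in J$ and $\enc(\sigma|_t)_j=a$.
\item Agent $(t,o)$ lists one indifference class. It contains a house of her own, all check houses, the houses of the first $w_o-K-1$ fillers, and all houses $h_{t,j,a}$ with $o\in V(a)$.
\end{itemize}
The bounds on $n$, $m$ and the time follow.

For the first property, take a satisfying assignment $\sigma$. Give each checker the corresponding restriction of $\sigma$, and give register $(t,j)$ her house of level $\enc(\sigma|_t)_j$. All other agents receive their own houses. This allocation is weakly EF and has the stated tie counts.

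For the second property, take a weakly EF allocation. Each filler holds her own house, and checker $J$ holds some house $(J,\sigma_J)$. Register $(t,j)$ either holds a house $h_{t,j,a}$, in which case we set $y^t_j=a$, or holds a check house, in which case we set $y^t_j=L$. She does not strictly prefer the house of any checker. Therefore $y^t$ dominates $\enc(\sigma_J|_t)$ for every $J$ that contains $t$. This proves the assertions about domination and inflation.

Finally, agent $(t,o)$ holds a house in her listed class. So do the $K$ checkers, $w_o-K-1$ fillers, and every register $(t,j)$ with $o\in V(y^t_j)$. These agents are distinct, so her tie count is at least $X_o(y^t)$.
\end{proof}

\subsection{Allocating under Budgets}

An envy-matrix has one column for each allocated house. Our algorithms guess only a weighted sum of each column. Given positive weights $\lambda_i$, define the \emph{charge} of agent $j$ in a weakly EF allocation $\omega$ by
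\[
c_j(\omega)=\sum_{i:\,j\in T_i(\omega)}\lambda_i,
\qquad\text{so that}\qquad
\sum_j c_j(\omega)=\sum_i\lambda_ix_i(\omega).
\]
To reach the optimal exponent, we also need to let groups of agents share a budget. A \emph{plan} consists of
\begin{itemize}
\item rational weights $\lambda_j>0$ and budgets $b_j\ge0$ for all $j\in N$;
\item a map $\kappa:N\to\{0,\dots,r\}$, which defines the groups $N_\ell=\kappa^{-1}(\ell)$;
\item a \emph{leader} $s_\ell\in N_\ell$ and a group budget $B_\ell$ for each $\ell\in[r]$;
\item a colouring $\chi:H\to\{0,\dots,r\}$.
\end{itemize}
We allow $r=0$. A weakly EF allocation $\omega$ \emph{fits} the plan if the following conditions hold.
\begin{enumerate}
\item[(F1)] For all $j\in N$, we have $\chi(\omega(j))=\kappa(j)$ and $c_j(\omega)\le b_j$.
\item[(F2)] For all $\ell\in[r]$, we have $\sum_{j\in N_\ell}c_j(\omega)\le B_\ell$.
\item[(F3)] For all $\ell\in[r]$ and $j\in N_\ell$, we have $s_\ell\in T_j(\omega)$ and $b_j\le c_j(\omega)+\lambda_j$.
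\end{enumerate}

\begin{algorithm}[h]
\caption{Allocation under a plan}\label{alg:plan}
\begin{algorithmic}[1]
\STATE $H'\gets H$
\WHILE{$|H'|\ge n$}
\STATE Let $F_i$ be the set of favourite houses of $i$ in $H'$.
\STATE Give each $h\in H'$ the price $\pi(h)=\sum_{i:\,h\in F_i}\lambda_i$.
\STATE Let $G$ join agent $j$ to house $h$ if $h\in F_j$, $\chi(h)=\kappa(j)$ and $\pi(h)\le b_j$.
\STATE Among the maximum-cardinality matchings of $G$, let $\mu$ have least total price.
\IF{some agent $j$ is unmatched}
\STATE $H'\gets H'\setminus F_j$
\ELSIF{$\sum_{j\in N_\ell}\pi(\mu(j))>B_\ell$ for some $\ell\in[r]$}
\STATE $H'\gets H'\setminus F_{s_\ell}$
\ELSE
\RETURN $\mu$
\ENDIF
\ENDWHILE
\RETURN failure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:plan}
Algorithm~\ref{alg:plan} runs in polynomial time. If some weakly EF allocation fits the plan, then the algorithm returns a weakly EF allocation $\mu$ with
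\[
\sum_i\lambda_ix_i(\mu)\le\sum_{j\in N_0}b_j+\sum_{\ell=1}^rB_\ell .
\]
\end{lemma}

\begin{proof}
Each iteration either returns or deletes a house, so the running time is polynomial. A returned allocation $\mu$ gives every agent a favourite house in $H'$. It is therefore weakly EF, and $\pi(\mu(j))=c_j(\mu)$ for all $j$. The budgets then give the stated inequality.

Suppose that $\omega$ fits the plan, and write $c_j=c_j(\omega)$. It suffices to show that $\omega(N)\subseteq H'$ holds throughout, since then the algorithm cannot fail. Assume that it holds at the start of an iteration, and let
\[
U=\{i\in N:\omega(i)\notin F_i\}.
\]
An agent $i\in U$ strictly prefers the houses in $F_i$ to $\omega(i)$. As $\omega$ is weakly EF, $F_i$ is disjoint from $\omega(N)$. So we need only show that the agent whose favourites are deleted lies in $U$.

For $i\notin U$, we have $\omega(j)\in F_i$ if and only if $j\in T_i(\omega)$. Hence
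\begin{equation}\label{eq:price}
\pi(\omega(j))=c_j-\sum_{i\in U:\,j\in T_i(\omega)}\lambda_i\qquad\text{for all }j\in N.
\end{equation}
By (F1), $(j,\omega(j))$ is an edge of $G$ for each $j\notin U$. Let $\mu'$ consist of these edges together with the edges of $\mu$ at agents of $U$. No agent of $U$ is adjacent to a house of $\omega(N)$, so $\mu'$ is a matching. If $\mu$ left an agent outside $U$ unmatched, then $\mu'$ would be larger than $\mu$. Thus the first kind of deletion is safe.

Now suppose that $\mu$ matches all agents, so that $\mu'$ does too. Different groups have disjoint neighbourhoods in $G$, and hence $\mu$ minimizes the price within each group. Consider $\ell\in[r]$ with $s_\ell\notin U$. By (F3) and~\eqref{eq:price}, each $j\in N_\ell\cap U$ lowers the price of $\omega(s_\ell)$ by $\lambda_j$, while her own house under $\mu'$ has price at most $b_j\le c_j+\lambda_j$. Therefore
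\[
\sum_{j\in N_\ell}\pi(\mu(j))\le\sum_{j\in N_\ell}\pi(\mu'(j))
\le\sum_{j\in N_\ell\setminus U}c_j-\sum_{j\in N_\ell\cap U}\lambda_j+\sum_{j\in N_\ell\cap U}(c_j+\lambda_j)\le B_\ell .
\]
So a group can exceed its budget only if its leader is in $U$. The second kind of deletion is safe as well.
\end{proof}

\section{Exact Solutions}

We now prove the matching bounds for \MP, starting with the lower bound.

\subsection{Complexity Result}

\begin{theorem}\label{thm:exact-lower}
Under SETH, there is no $\epsilon>0$ for which \MP\ can be solved in time $n^{(2-\epsilon)n}\poly(m)$.
\end{theorem}

\begin{proof}
Let $R$ be the least positive integer with $(R/3)^{2gR}\ge2^{\lceil v/g\rceil}$. We build a meter of length $p=gR$ with $L=R^2$ levels. We identify the levels with the pairs $(a,b)\in[R]^2$ in lexicographic order, and call $a$ the \emph{coarse digit} and $b$ the \emph{fine digit}.

There are $R$ coarse observers $o_1,\dots,o_R$, each with base $K+1$. There are also $R$ fine observers $o'_1,\dots,o'_R$, where $o'_b$ has base
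\[
w_b=p+K+1+(g+1)(R-b).
\]
We set $V(a,b)=\{o_1,\dots,o_a\}\cup\{o'_b\}$. The code $Y$ consists of all words in which each element of $[R]$ occurs exactly $g$ times as a coarse digit and exactly $g$ times as a fine digit. All codewords have the same counts, and
\[
|Y|=\left(\frac{p!}{(g!)^R}\right)^2\ge\left(\frac{(p/e)^p}{g^p}\right)^2\ge(R/3)^{2p}\ge2^{\lceil v/g\rceil}.
\]

\begin{claim}\label{cl:monotone}
If $y$ dominates a codeword $z$ and $y\ne z$, then $P(y)>P^0$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:monotone}]
Suppose first that $y$ and $z$ have the same coarse digits, so that only the fine counts differ. Let $q_b$ be the number of positions of $y$ with fine digit $b$. No fine digit has decreased and at least one has increased. Hence $(q_1,\dots,q_R)\ne(g,\dots,g)$, and
\[
\sum_{b>R-u}q_b\ge gu\qquad\text{for }0\le u\le R.
\]
The fine counts of $y$ and $z$ are $\xi_b=w_b+q_b$ and $\xi^0_b=w_b+g$, respectively. The two vectors have the same sum, and $\xi^0$ is decreasing.

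Take any $A\subseteq[R]$ with $|A|=\ell$. Let $u\in\{0,\dots,\ell\}$ be maximal such that $A$ contains the last $u$ elements of $[R]$. Then $\sum_{b\in A}q_b\ge gu$. For $u<i\le\ell$, the $i$-th largest element of $A$ is at most $R-i$, so its base is at least $w_{R-i+1}+g+1$. It follows that
\begin{equation}\label{eq:major}
\sum_{b\in A}\xi_b\ \ge\ \sum_{b>R-\ell}w_b+(g+1)(\ell-u)+gu\ =\ \sum_{b>R-\ell}\xi^0_b+(\ell-u).
\end{equation}
Thus, for every $\ell$, the $\ell$ smallest entries of $\xi$ sum to at least as much as the $\ell$ smallest entries of $\xi^0$. In other words, $\xi^0$ majorizes $\xi$.

Moreover, $\xi$ is not a permutation of $\xi^0$. If it were, then applying~\eqref{eq:major} to its $\ell$ smallest entries would give $u=\ell$ for every $\ell$, and hence $\xi=\xi^0$. Karamata's inequality for the strictly concave function $\ln$ now yields $\prod_b\xi_b>\prod_b\xi^0_b$, as required.

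In the general case, start from $z$ and first copy from $y$ all positions whose coarse digit is unchanged. By the case just treated, this either leaves the word as it is or strictly increases $P$. Then copy the remaining positions one at a time. Each such step lowers no coarse count, and raises at least one coarse count by $1$ from a value of at most $p+K$. It lowers at most one fine count, by $1$, to a value of at least $p+K+1$. So the step multiplies $P$ by at least
\[
\frac{p+K+1}{p+K}\cdot\frac{p+K+1}{p+K+2}>1.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:meter} to this meter. If $\varphi$ is satisfiable, then some weakly EF allocation has cost $(P^0)^g$. By Claim~\ref{cl:monotone}, any weakly EF allocation whose local solutions disagree has a strictly larger cost. Hence every optimal allocation yields a satisfying assignment.

It remains to bound the size. The choice of $R$ gives $v=(1+o(1))\,2g^2R\log R$, and the number of agents is
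\[
n=(g^2+4g+1)R+K+1-g\le(g+2)^2R.
\]
Therefore $2n\log n\le((1+2/g)^2+o(1))\,v$. We can list $Y$ by scanning all $R^{2p}=2^{v/g+o(v)}$ words, so the construction takes time $2^{O(kv/g)+o(v)}$. Lemma~\ref{lem:transfer} with $f(n)=n^{2n}$ and $\rho=1$ completes the proof.
\end{proof}

\subsection{Algorithm for \MP}

\begin{theorem}\label{thm:exact-upper}
\MP\ can be solved in time
\[
n^{2n}(\ln n)^{4n}\,2^{O(n)}\poly(m)=n^{(2+o(1))n}\poly(m).
\]
\end{theorem}

Fix an optimal allocation $\omega^*$, and write $x^*_i=x_i(\omega^*)$. We first replace the product of the tie counts by a linear function with small integer weights.

\begin{lemma}\label{lem:linear}
Let $\lambda_i=\lceil2n^2/x^*_i\rceil$. Every weakly EF allocation $\mu$ with $\sum_i\lambda_ix_i(\mu)\le\sum_i\lambda_ix^*_i$ is optimal.
\end{lemma}

\begin{proof}
Let $d_i=x_i(\mu)-x^*_i$ and $\eta_i=\lambda_i-2n^2/x^*_i\in[0,1)$. The second derivative of $\ln$ is at most $-1/n^2$ on $[1,n]$, so
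\[
\ln x_i(\mu)-\ln x^*_i\le\frac{d_i}{x^*_i}-\frac{d_i^2}{2n^2}.
\]
Summing over $i$ and using the optimality of $\omega^*$, we obtain
\[
0\le2n^2\ln\frac{\cost(\mu)}{\cost(\omega^*)}\le\sum_i\lambda_id_i+\sum_i\bigl(\eta_i|d_i|-d_i^2\bigr).
\]
The first sum is at most $0$ by assumption. Since $d_i$ is an integer, each term of the second sum is negative unless $d_i=0$. Hence all $d_i$ vanish.
\end{proof}

With these weights, the average charge is $O(n^2)$. Guessing all tie counts and all charges would take $n^{3n}2^{O(n)}$ trials. To save a factor of $n^n$, we put the agents with many ties into groups and guess their charges only coarsely.

\begin{proof}[Proof of Theorem~\ref{thm:exact-upper}]
We describe a plan on which Algorithm~\ref{alg:plan} returns an optimal allocation. We then give a family of plans that contains such a plan and can be enumerated without knowing $\omega^*$. The algorithm tries the whole family and keeps the best output.

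\emph{The plan.} Take the weights from Lemma~\ref{lem:linear}, and write $T_j=T_j(\omega^*)$ and $c_j=c_j(\omega^*)$. There is an ordering $s_1,\dots,s_n$ of the agents such that every $T_j$ contains some $s_\ell$ with $\ell\le\lceil2n\ln n/x^*_j\rceil$. Indeed, a uniformly random ordering fails for a given $j$ with probability at most $(1-x^*_j/n)^{2n\ln n/x^*_j}\le n^{-2}$.

Let $r=\lceil n/\ln n\rceil$, and make $s_\ell$ the leader of group $\ell$ for each $\ell\in[r]$. For a non-leader $j$, let $\kappa(j)$ be the least $\ell\in[r]$ with $s_\ell\in T_j$, or $0$ if there is none. In the latter case $r<2n\ln n/x^*_j$. Thus every non-leader satisfies
\begin{equation}\label{eq:cases}
\kappa(j)=0\ \text{ and }\ x^*_j<2\ln^2n,
\qquad\text{or}\qquad
1\le\kappa(j)\le\frac{3n\ln n}{x^*_j}.
\end{equation}
If $\kappa(j)=0$, set $b_j=c_j$. Otherwise, let $b_j$ be the least multiple of $\lambda_j$ that is at least $c_j$. Set $B_\ell=\sum_{j\in N_\ell}c_j$, and let $\chi$ be any colouring with $\chi(\omega^*(j))=\kappa(j)$ for all $j$.

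Then $\omega^*$ fits the plan, and $\sum_{j\in N_0}b_j+\sum_\ell B_\ell=\sum_i\lambda_ix^*_i$. By Lemmas~\ref{lem:plan} and~\ref{lem:linear}, the output is optimal. We also note that $\sum_jc_j\le n(2n^2+n)\le3n^3$, and hence $\sum_jb_j\le5n^3$.

\emph{Enumerating colourings.} By~\cite{NSS95}, one can construct in time $2^{O(n)}\poly(m)$ a family of maps $H\to[n]$ such that every set of $n$ houses is mapped injectively by some member. Given $\kappa$, we compose each member with each map $\psi:[n]\to\{0,\dots,r\}$ that satisfies $|\psi^{-1}(\ell)|=|N_\ell|$ for all $\ell$. One of these compositions is a suitable $\chi$.

Let $Z=\sum_{\ell=0}^r1/(\ell+1)=O(\ln n)$. The number of maps $\psi$ is at most
\begin{equation}\label{eq:colourings}
\prod_{j\in N}\bigl((\kappa(j)+1)Z\bigr).
\end{equation}
To see this, draw the $n$ values of a map independently, choosing $\ell$ with probability $1/((\ell+1)Z)$. The probability of each admissible $\psi$ is the reciprocal of~\eqref{eq:colourings}.

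\emph{Enumerating the other data.} We account for the colourings by attaching to each agent her factor in~\eqref{eq:colourings}. First guess the integers $\lfloor b_j/n^2\rfloor$. Their sum is at most $5n$, so there are at most $\binom{6n}{n}\le2^{6n}$ choices. Next guess the leaders, their tie counts and budgets, and the group budgets. Together with the leaders' factors in~\eqref{eq:colourings}, this contributes $n^{O(r)}=2^{O(n)}$.

It remains to guess $x^*_j$, $\kappa(j)$ and $b_j$ for each non-leader, subject to~\eqref{eq:cases}. The budget $b_j$ is already confined to $n^2$ consecutive integers. If $\kappa(j)\ge1$, it is also a multiple of $\lambda_j\ge2n^2/x^*_j$, which leaves at most $x^*_j/2+1\le2x^*_j$ values. Each non-leader therefore contributes a factor of at most
\[
2\ln^2n\cdot n^2\cdot Z+\sum_{x=1}^n2x\sum_{1\le\ell\le3n\ln n/x}(\ell+1)Z
\ \le\ 2Zn^2\ln^2n+36Zn^2\ln^2n\sum_{x=1}^n\frac1x,
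\]
which is $O(n^2\ln^4n)$. Multiplying all contributions gives the stated running time.
\end{proof}

\section{Approximate Solutions}

In this section, we show that the dependence on $n$ falls only slowly as the approximation ratio grows.

\subsection{Complexity Results}

To create a gap, we use codewords that are far apart. The following lemma is proved in the appendix by the usual greedy argument.

\begin{lemma}\label{lem:code}
For integers $p\ge1$ and $g,L\ge2$, one can construct in time $L^{O(p)}$ a set $Y\subseteq[L]^p$ with
\begin{equation}\label{eq:code}
|Y|\ge L^{(1-1/g)p}\,2^{-p}\,(p+1)^{-L}
\end{equation}
and the following properties. All words of $Y$ are rearrangements of one another, and so have the same sum $S$. Any two distinct words $z,z'\in Y$ satisfy $\sum_j\max(z_j,z'_j)>S+p/(2g)$.
\end{lemma}

In both proofs below, $L$ is a function of $p$. We take $p$ to be the least integer for which $L\ge2$ and the bound~\eqref{eq:code} is at least $2^{\lceil v/g\rceil}$.

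\begin{theorem}\label{thm:mid-lower}
Let $0\le\gamma<1$ and $\epsilon>0$. Under SETH, no algorithm finds an $\exp(n^\gamma)$-approximation for \MP\ in time $n^{(1-\gamma-\epsilon)n}\poly(m)$.
\end{theorem}

\begin{proof}
The case $\gamma=0$ follows from the case of small positive $\gamma$, so assume $\gamma>0$. Let $D=\lceil8g^2p^\gamma\rceil$ and $L=\lfloor p/(gD)\rfloor$. Consider the meter with $\mathcal O=[LD]$, all bases equal to $K+1$, $V(a)=[aD]$, and the code from Lemma~\ref{lem:code}. Lemma~\ref{lem:meter} gives an instance with $n\le(g+1)p+K+2\le2gp$.

Raising one position of a word by one level raises $D$ counts by $1$, each from a value of at most $p+K$, and changes no other count. For large $p$, this multiplies $P$ by at least $\exp(D/(2p))$. Hence every word that dominates a codeword has $P(y)\ge P^0$. By Lemma~\ref{lem:code}, every inflated word has
\[
P(y)/P^0>\exp\Bigl(\frac{D}{2p}\cdot\frac p{2g}\Bigr)\ge\exp(2gp^\gamma)\ge\exp(n^\gamma).
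\]
If $\varphi$ is satisfiable, then the local solutions of any $\exp(n^\gamma)$-approximation must therefore agree.

For fixed $g$ we have $L=\Theta(p^{1-\gamma})$, so the choice of $p$ gives $v=(1+o(1))(g-1)(1-\gamma)p\log p$. Thus $(1-\gamma)n\log n\le(\frac{g+1}{g-1}+o(1))\,v$. The code is built in time $L^{O(p)}=2^{O(v/g)}$, and Lemma~\ref{lem:transfer} applies with $f(n)=n^{(1-\gamma)n}$.
\end{proof}

For larger ratios, we store the assignment in the orders of magnitude of the tie counts.

\begin{theorem}\label{thm:coarse-lower}
Let $0\le\gamma<1$ and $\alpha,\epsilon>0$. Under SETH, no algorithm finds an $\exp(\alpha n(\ln n)^\gamma)$-approximation for \MP\ in time $(\ln n)^{(1-\gamma-\epsilon)n}\poly(m)$.
\end{theorem}

\begin{proof}
Let $W=\lfloor p/K\rfloor$. Choose an integer $M\in[M_0,2M_0]$, where
\[
M_0=(K+1)^{2g^2}\exp\bigl(4g^2\alpha(\ln(2gp))^\gamma\bigr),
\]
and let $L=\lfloor\log_MW\rfloor$. For fixed $g$ and $k$, we have $L=\Theta((\ln p)^{1-\gamma})$. For each block, fix an injection $\enc$ from its assignments to the code of Lemma~\ref{lem:code}. Besides the guards, we create the following agents.
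\begin{itemize}
\item For each $J$ there is a \emph{team} of $W$ agents, and a house $(J,\sigma,u)$ for each local solution $\sigma$ and each $u\in[W]$. Fix an order of the local solutions. Every member of the team lists all these houses strictly, sorted by $\sigma$ in that order. Among houses with the same $\sigma$, member $u$ puts $(J,\sigma,u)$ first.
\item For each $t\in[g]$ and $j\in[p]$ there is an agent $(t,j)$ who lists one indifference class. It contains a house of her own and all houses $(J,\sigma,u)$ with $t\in J$ and $u\le M^{\enc(\sigma|_t)_j}$.
\end{itemize}
Thus $n\le(g+1)p+2\le2gp$ and $m\le n+p\,2^{k\lceil v/g\rceil}$.

Suppose that $\sigma$ satisfies $\varphi$. Give member $u$ of each team her house for the corresponding restriction of $\sigma$, and give all other agents their own houses. This allocation is weakly EF. Agent $(t,j)$ has tie count at most $1+KM^{\enc(\sigma|_t)_j}$, and every other agent has tie count $1$. The cost is therefore at most $(K+1)^{gp}M^{gS}$.

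Now take any weakly EF allocation. For each $J$, let $\sigma_J$ be the first local solution for which some house $(J,\sigma_J,u)$ is allocated. Each member of team $J$ must hold a house of this form, so all $W$ such houses are allocated. Since $M^L\le W$, agent $(t,j)$ has tie count at least $M^{\enc(\sigma_J|_t)_j}$ for every $J$ that contains $t$. If two of the $\sigma_J$ disagree, then by Lemma~\ref{lem:code} the cost exceeds $M^{gS+p/(2g)}$.

The ratio between these two bounds on the cost is
\[
\frac{M^{p/(2g)}}{(K+1)^{gp}}\ge\exp\bigl(2gp\,\alpha(\ln(2gp))^\gamma\bigr)\ge\exp(\alpha n(\ln n)^\gamma).
\]
So, if $\varphi$ is satisfiable, any approximation with the stated ratio yields a satisfying assignment.

Finally, the choice of $p$ gives $v=(1+o(1))(g-1)(1-\gamma)p\log\ln p$. Hence $(1-\gamma)n\log\ln n\le(\frac{g+1}{g-1}+o(1))\,v$, and the construction takes time $2^{O(kv/g)+o(v)}$. Lemma~\ref{lem:transfer} applies with $f(n)=(\ln n)^{(1-\gamma)n}$.
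\end{proof}

\subsection{Approximation Algorithm}

Rounding the weights and the budgets gives an algorithm that matches Theorem~\ref{thm:coarse-lower}.

\begin{theorem}\label{thm:approx-upper}
Let $0\le\gamma<1$ and $\alpha>0$. For \MP, one can find
\begin{enumerate}
\item an $\exp(n^\gamma)$-approximation in time $n^{(\frac32(1-\gamma)+o(1))n}\poly(m)$, and
\item an $\exp(\alpha n(\ln n)^\gamma)$-approximation in time $(\ln n)^{(1-\gamma)n}\,2^{O(n)}\poly(m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta>1$ be rational and let $D$ be a positive integer, both to be chosen below. We run Algorithm~\ref{alg:plan} on all plans with $r=0$ of the following form, and keep the best output. The weights are $\lambda_i=1/u_i$, where $u_i=\lfloor\beta^\ell\rfloor$ for some integer $0\le\ell\le\lceil\log_\beta n\rceil$. The budgets are multiples of $1/D$ with sum at most $2n$. Since $\binom{(2D+1)n}{n}\le(9D)^n$, the number of plans is at most
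\begin{equation}\label{eq:plans}
\bigl(9D\,(2+\ln n/\ln\beta)\bigr)^n .
\end{equation}

For some choice of the weights, $z_i=x^*_i/u_i$ lies in $[1/\beta,1]$ for all $i$. The charges of $\omega^*$ then sum to $\sum_iz_i\le n$. Rounding each charge up to a multiple of $1/D$ gives one of our plans, and $\omega^*$ fits it. By Lemma~\ref{lem:plan}, the output $\mu$ satisfies $\sum_ix_i(\mu)/u_i\le\sum_iz_i+n/D$. Using $\ln y\le y-1$, we get
\begin{align*}
\ln\frac{\cost(\mu)}{\cost(\omega^*)}
&=\sum_i\Bigl(\ln\frac{x_i(\mu)}{u_i}-\ln z_i\Bigr)
\le\frac nD+\sum_i(z_i-1-\ln z_i)\\
&\le\frac nD+n\min\Bigl\{\ln\beta,\frac{(\ln\beta)^2}2\Bigr\}.
\end{align*}
The last step uses $e^{-s}-1+s\le\min\{s,s^2/2\}$ for $s\ge0$.

For the first statement, take $D=\lceil2n^{1-\gamma}\rceil$ and $\beta=1+1/\lceil n^{(1-\gamma)/2}\rceil$. For the second, take $D=\lceil2/\alpha\rceil$ and $\beta$ with $\frac\alpha4(\ln n)^\gamma\le\ln\beta\le\frac\alpha2(\ln n)^\gamma$. In each case the inequality above gives the ratio, and~\eqref{eq:plans} gives the running time.
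\end{proof}

\section{Egalitarian Objective}

Lemma~\ref{lem:linear} relies on the objective being a product. If we instead minimize the largest tie count, then each agent can store linearly many bits.

\begin{theorem}\label{thm:egal}
\MM\ can be solved in time $2^{n^2}\poly(m)$. Under ETH, it cannot be solved in time $2^{o(n^2)}\poly(m)$.
\end{theorem}

\begin{proof}
Let $A$ be a binary $n\times n$ matrix with ones on the diagonal. By Lemma~6.4 of~\cite{AIL24}, one can find in polynomial time a weakly EF allocation with $\omega(i)\succ_i\omega(j)$ whenever $A_{ij}=0$, provided that one exists. Trying all such matrices gives the upper bound.

For the lower bound, take $k=3$. Let $p$ be the least positive even integer with $\binom{p}{p/2}^p\ge2^{\lceil v/g\rceil}$, so that $p^2=(1+o(1))v/g$. Consider the meter with $L=2^p$, $\mathcal O=[p]$ and all bases equal to $K+1$, where $V(a)$ is defined by the binary expansion $a-1=\sum_{o\in V(a)}2^{o-1}$. The code consists of all words whose counts all equal $K+1+p/2$. It has $\binom p{p/2}^p$ elements. Every word satisfies
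\[
\sum_{j=1}^p(y_j-1)=\sum_{o=1}^p2^{o-1}\bigl(X_o(y)-K-1\bigr).
\]
All codewords thus have the same sum. An inflated word has a larger sum, so one of its counts exceeds $K+1+p/2$. By Lemma~\ref{lem:meter}, if $\varphi$ is satisfiable, then every optimal solution of \MM\ yields a satisfying assignment.

The instance has $n=2gp+K+2$ agents, so $n^2=O(gv)$, and it is built in time $2^{O(v/g)+o(v)}$. An algorithm with running time $2^{o(n^2)}m^d$, where $d\ge1$, would therefore solve $3$-SAT in time $2^{O(dv/g)+o(v)}$ for every constant $g\ge3$. This contradicts ETH.
\end{proof}

\section{Conclusion}

Under SETH, the best dependence on the number of agents for \MP\ in the compact indifference model is $n^{(2+o(1))n}$ for exact solutions and $(\ln n)^{(1+o(1))n}$ for $c^n$-approximations. Under ETH, the quadratic exponent of envy-matrix enumeration is necessary for the egalitarian objective.

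We have not found the optimal exponent for ratios $\exp(n^\gamma)$. For an $e$-approximation, for example, our bounds leave a gap between $n^{n}$ and $n^{3n/2}$. A second question is how many houses the exact lower bound needs. Our instances use exponentially many. On the other hand, trying every set of $n$ houses as in~\cite{AIL24} takes time $\binom mn\poly(m)$, which beats the exponent $2$ whenever $m\le n^{3-\epsilon}$. It would be interesting to know whether polynomially many houses suffice for hardness.

\begin{thebibliography}{99}

\bibitem{AYZ95} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{AIL24} H.~Aziz, I.~Iliffe, B.~Li, A.~Ritossa, A.~Sun and M.~Suzuki. Envy-free house allocation under uncertain preferences. In \emph{Proceedings of AAAI}, 2024. Numbering refers to arXiv:2312.11286.

\bibitem{CDL16} M.~Cygan, H.~Dell, D.~Lokshtanov, D.~Marx, J.~Nederlof, Y.~Okamoto, R.~Paturi, S.~Saurabh and M.~Wahlstr\"om. On problems as hard as CNF-SAT. \emph{ACM Transactions on Algorithms}, 12(3), 2016.

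\bibitem{GSV19} J.~Gan, W.~Suksompong and A.~A. Voudouris. Envy-freeness in house allocation problems. \emph{Mathematical Social Sciences}, 101:104--106, 2019.

\bibitem{Gil52} E.~N. Gilbert. A comparison of signalling alphabets. \emph{Bell System Technical Journal}, 31(3):504--522, 1952.

\bibitem{IO26} A.~Igarashi and Y.~Oh. Fair division of lotteries. arXiv:2610.34906, 2026.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2):367--375, 2001.

\bibitem{KMW21} N.~Kamiyama, P.~Manurangsi and W.~Suksompong. On the complexity of fair house allocation. \emph{Operations Research Letters}, 49(4):572--577, 2021.

\bibitem{LMS18} D.~Lokshtanov, D.~Marx and S.~Saurabh. Slightly superexponential parameterized problems. \emph{SIAM Journal on Computing}, 47(3):675--702, 2018.

\bibitem{MMS24} J.~Madathil, N.~Misra and A.~Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.

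\bibitem{NSS95} M.~Naor, L.~J. Schulman and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{Proceedings of FOCS}, pages 182--191, 1995.

\end{thebibliography}

\appendix

\section{Missing Proofs}

\subsection*{Proof of Lemma~\ref{lem:transfer}}

\begin{proof}
Suppose that an algorithm runs in time $f(n)^{1-\epsilon}m^d$ with $d\ge1$, and fix $k$. We build the instance, run the algorithm, and test whether the assignment read off from its output satisfies $\varphi$. This decides satisfiability. Since $m$ is at most the construction time, the logarithm of the total time is at most
\[
\bigl((1-\epsilon)(1+O(1/g))+O(dk/g)+o(1)\bigr)\,v .
\]
For a sufficiently large constant $g=g(d,k,\epsilon)$ and all large $v$, this is at most $(1-\epsilon/2)v$. The saving $\epsilon/2$ does not depend on $k$, which contradicts SETH.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:code}}

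\begin{proof}
Classify the words of $[L]^p$ by how often each symbol occurs. There are at most $(p+1)^L$ classes, so the largest has at least $L^p(p+1)^{-L}$ words. Repeatedly move a word from this class to $Y$, and discard all words that differ from it in at most $p/g$ positions. Each round removes at most $2^pL^{p/g}$ words, which proves~\eqref{eq:code}. The procedure takes time $L^{O(p)}$.

Distinct words $z,z'\in Y$ both have sum $S$ and differ in more than $p/g$ positions. Hence
\[
\sum_j\max(z_j,z'_j)=S+\frac12\sum_j|z_j-z'_j|>S+\frac p{2g}.\qedhere
\]
\end{proof}

\end{document}
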